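# From Integrality Gaps to Hardness for Capacitated Covering and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much an arbitrary polynomial time algorithm can gain over the natural linear programming relaxation of a covering problem whose constraint hypergraph is restricted to a given class. Assuming that 3SAT needs circuits of size $2^{m^{\Omega(1)}}$ at all large lengths $m$, we bound this gain for every class closed under deleting vertices and edges. If minimum cardinality covers in the class can be approximated within a factor $\alpha$ on instances of size $N$, then the relaxation has integrality gap $O(\alpha^{O(1)}\log\log N)$, even with arbitrary demands and capacities. One randomized rounding algorithm, independent of the class, attains this bound. For costs within a ratio $W$, the term $\log\log N$ becomes $\log(W\log N)$. Under the same assumption, a constant factor approximation for such a class implies $\varepsilon$-nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$. We also show that the known $(1+o(1))k\ln k$ factor for weighted edge domination in hypergraphs of rank $k$ is asymptotically optimal unless P=NP.

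**Keywords** covering problem, integrality gap, hardness of approximation, hypergraph containers

## 1 Introduction

Let $H=(V,E)$ be a hypergraph of *size* $N=|V|+|E|$. A *cover* of $H$ is a set of vertices meeting every edge, and $\tau(H)$ is the minimum cardinality of a cover. Given demands $b\in\mathbb Z_+^E$ and capacities $c\in\mathbb Z_+^V$, a *$(b,c)$-cover* is a multiset with at most $c(v)$ copies of each vertex $v$ and at least $b(e)$ elements in each edge $e$. The $(b,c)$-cover problem is to find a cheapest such multiset for positive vertex costs $w$. We write $W$ for the ratio of the largest cost to the smallest, and call $W=1$ the cardinality case. Edge domination, vertex domination and geometric hitting set all arise by restricting $H$ to a class of hypergraphs.

Without a restriction, the natural LP relaxation has integrality gap $\Theta(\log N)$, and no polynomial time algorithm achieves a factor $o(\log N)$ unless P=NP [11]. For restricted classes, the gap and the approximability are usually compared one class at a time. Berger, Fukunaga, Nagamochi and Parekh [6] did so for capacitated edge domination, where the gap is $8/3$. They proved that lowering it by polynomially separable vertex cover inequalities would give a polynomially separable relaxation of vertex cover with gap below 2. They also conjectured that demands in $\{0,1\}$ form the hardest case. Their work raises two questions that make sense for every class. Is a large gap an obstacle to all algorithms? Can general demands and capacities be much harder than those in $\{0,1\}$?

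Raghavendra [17] and Kumar et al. [14] gave general reductions from Unique Games that turn integrality gaps into hardness. These theorems fix the *type* of the constraints, which have bounded arity, and allow constraints on arbitrary tuples of variables. They do not apply when the *hypergraph* is restricted, because the reduction need not produce a member of the class. Hardness has instead been proved for individual classes. Examples are APX-hardness for several geometric problems [8], tight thresholds for stabbing problems [12], and the recent exclusion of all constant factors for hitting lines [23]. We know of no earlier transfer theorem that applies to all classes closed under deletions.

In this paper we prove such a theorem. We assume that 3SAT needs circuits of size $2^{m^{\Omega(1)}}$ at all large lengths (Hypothesis 1). Let $\mathcal C$ be any class closed under deleting vertices and edges, and suppose that some polynomial time algorithm approximates $\tau$ on $\mathcal C$ within a nondecreasing factor $\alpha(N)$. We show that the natural relaxation of the $(b,c)$-cover problem on $\mathcal C$ then has gap
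$$O\big(\alpha(N)^{\kappa}\log(W\log N)\big),$$
where $\kappa$ is an absolute constant. Moreover, one randomized rounding algorithm achieves this factor without knowing $\mathcal C$ or $\alpha$.

In the cardinality case, this answers both questions up to a polynomial and a factor $\log\log N$. For example, a gap of $(\log N)^{\Omega(1)}$ always implies hardness $(\log N)^{\Omega(1)}$, whether one uses valid inequalities, semidefinite programs or any other method. The theorem gives no information on constant gaps such as $8/3$, or on costs with $W=N^{\Omega(1)}$.

The proof is a dichotomy. The algorithm tries to shrink each constraint to a heavy piece lying in a small neighborhood of one vertex, much as the algorithms of [6] shrink a constraint to its heaviest star. If this fails, then $H$ contains a subhypergraph with large degrees and small codegrees, which we call a *host*. We show that every sufficiently small vertex cover instance can be encoded in a host by deleting edges.

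Several ingredients adapt known ideas. Repairing a random sample by adding a responsible vertex comes from quasi-uniform sampling [5,9,22]. The encoding is analyzed by the container method [3,19], in a sampling form inspired by [20]. Balogh and Solymosi [4] earlier used containers to prove lower bounds for $\varepsilon$-nets.

We also treat two related problems.

*Small $\varepsilon$-nets.* Efficient constructions of small weighted nets give approximation algorithms [7]. Under Hypothesis 1 we prove a converse for classes closed under deletions: a constant factor approximation implies nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$.

*Edge domination in hypergraphs.* For hyperedges of size at most $k$, a $(1+o(1))k\ln k$-approximation for the weighted problem is given in [6]. By a separate reduction, we show that it is asymptotically optimal unless P=NP.

Sections 2 and 3 contain the definitions. Section 4 analyzes the algorithm, Section 5 proves the main theorems, and Section 6 deals with the related problems.

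## 2 Preliminaries

Edges are nonempty and may be repeated. Logarithms written $\log$ have base 2, and a size $N$ below 16 is replaced by 16. For a vector $x$ and a set $S$, let $x(S)=\sum_{v\in S}x(v)$. The *degree* of a vertex is the number of edges containing it, and the *codegree* of two distinct vertices is the number of edges containing both. A vertex set *spans* the edges contained in it.

For $X\subseteq V$ and a family $F\subseteq E$ of edges that all meet $X$, the *subhypergraph* $H[X,F]$ has vertex set $X$ and edges $e\cap X$ for $e\in F$. A class is *hereditary* if it is closed under isomorphism and taking subhypergraphs.

The sets $e\cap X$ with $e\in E$ are the *traces* on $X$. The *VC-dimension* of $H$ is the largest cardinality of a set all of whose subsets are traces on it. Throughout, $d\ge1$ is an upper bound on the VC-dimension of $H$. By the Sauer–Shelah lemma, there are at most $(|X|+1)^d$ distinct traces on $X$.

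Let $\xi$ be a sum of $n$ independent $[0,1]$-valued random variables, with mean $\mu$. Chernoff's bound states that $\Pr[\xi\le\mu/2]\le\exp(-\mu/8)$. Hoeffding's bound states that $\Pr[\xi\ge\mu+z]$ and $\Pr[\xi\le\mu-z]$ are each at most $\exp(-2z^2/n)$ for $z\geq 0$.

Our complexity assumption is implied by the nonuniform exponential time hypothesis, taken at all large lengths.

**Hypothesis 1** *There is $\delta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size at most $2^{m^\delta}$ decides satisfiability of all 3-CNF formulas with at most $m$ clauses.*

We use circuits and all large lengths because an arbitrary class may have gap instances that are hard to construct, or that occur only at sparse sizes.

## 3 The LP relaxation, estimators and hosts

The natural relaxation of an instance $(H,b,c,w)$ is
$$\begin{array}{lll}\text{minimize}&w^Tx\\ \text{subject to}&x(e)\ge b(e)&\text{for each }e\in E,\\ &0\le x(v)\le c(v)&\text{for each }v\in V.\end{array}\tag{1}$$
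We consider only feasible instances and denote the optimal value by LP. Rounding a feasible vector up gives a $(b,c)$-cover.

If $w=1$ and $b,c$ are the incidence vectors of $F,X$, then the integer optimum is $\tau(H[X,F])$. Let $\alpha$ be a nondecreasing function with positive integer values. An *$\alpha$-estimator* for a class $\mathcal C$ is a family of circuits of size $N^{O(1)}$ that, given $H\in\mathcal C$ of size $N$ and such $X$ and $F$, outputs a number $z$ with
$$\tau(H[X,F])\le z\le\alpha(N)\,\tau(H[X,F]).$$
Any polynomial time $\alpha$-approximation algorithm for these instances gives an estimator, also if it is randomized [1]. So does any polynomially solvable relaxation with gap at most $\alpha$. If $\mathcal C$ is hereditary, it suffices to approximate $\tau$ on members of $\mathcal C$.

Let $k\ge2$ and $D\ge1$ be integers, and let $\beta>0$. A *$(k,\beta,D)$-host* is a hypergraph $(X,F)$ with $F\neq\emptyset$ such that, for some number $\Delta$,

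(a) $X$ is partitioned into $X_1,\dots,X_k$, and each edge has exactly one vertex in each part;

(b) all degrees are at most $\Delta$, and all codegrees are at most $\Delta/D$;

(c) $|F|\ge\beta\Delta|X|$.

Necessarily $\beta\le1$. We may take $\Delta$ to be the least number satisfying (b), which is an integer. Every edge contains a pair of vertices, so $|F|\le|X|^2\Delta/D$. Together with (c), this gives
$$|X|\ge\beta D.\tag{2}$$
We say that $H$ *contains* a host if one of its subhypergraphs is a host.

## 4 An approximation algorithm for the $(b,c)$-cover problem

The results of this section need no complexity assumption. Put
$$r=\lceil12\ln N\rceil,\qquad s=r^2,\qquad K=\lceil W\rceil r^2,\qquad \beta_k=\frac1{6Ks(ks)^k}.$$
Algorithm 1 takes three parameters, for which we will later try all relevant values.

---

**Algorithm 1** ROUND$(k,D,t)$

**Input:** An instance $(H,b,c,w)$ and integers $k\ge2$, $D\ge1$ and $2\le t\le r$.

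**Output:** A vector $\bar x\in\mathbb Z_+^V$.

**Step 1:** Find an optimal solution $x^*$ of (1). Let $V_0:=\{v\mid x^*(v)\ge1/(2t)\}$, and set $\bar x(v):=\lceil x^*(v)\rceil$ on $V_0$. Let $b'(e):=b(e)-\bar x(e\cap V_0)$ and $E_0:=\{e\mid b'(e)\ge1\}$.

**Step 2:** Set $y:=0$ on $V_0$. For $v\notin V_0$ with $2x^*(v)\ge1/r$, set $y(v):=2x^*(v)$. For each remaining $v$, independently set $y(v):=1/r$ with probability $2rx^*(v)$, and $y(v):=0$ otherwise. Let $Y$ be the support of $y$, and let $E_1:=\{e\in E_0\mid1\le|e\cap Y|\le s\}$.

**Step 3:** For $i=1,\dots,r$, as long as $E_i\ne\emptyset$, do the following, with degrees and codegrees counted in $E_i$.

- Let $\Delta_i:=Ks|E_i|/|Y|$, and let $B_i$ be the set of vertices of $Y$ with degree greater than $\Delta_i$.
- For $u\in Y-B_i$, let $\Gamma_i(u)$ consist of $u$ and all $v\in Y$ whose codegree with $u$ exceeds $\Delta_i/D$.
- Call $u\in e\cap Y$ a *head* of $e\in E_i$ if $u\in B_i$ or $y(e\cap\Gamma_i(u))\ge y(e)/(2k^2)$.
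- Call $e$ *settled* if its heads have total $y$-value at least $y(e)/2$. Let $E_{i+1}$ consist of the edges of $E_i$ that are not settled.

**Step 4:** Put each $v\in Y$ into a set $R$ independently with probability $ty(v)$. Call a pair $(i,u)$ with $u\in Y-B_i$ *unlucky* if some trace $T$ on $\Gamma_i(u)$ has $y(T)\ge1/(2k^2)$ and $|T\cap R|<ty(T)/2$.

**Step 5:** For $u\notin V_0$, set $\bar x(u):=1$ if $u$ lies in $R$, in some $B_i$, or in an unlucky pair. Otherwise set $\bar x(u):=0$. Output $\bar x$.

---

Each $v\in Y$ satisfies $1/r\le y(v)\le1/t$, so Step 4 is well defined. It also satisfies $x^*(v)>0$, and hence $c(v)\ge1$. Thus the output always respects the capacities.

**Lemma 1** *If $H$ contains no $(k,\beta_k,D)$-host, then every edge of $E_1$ is settled in some round of Step 3.*

*Proof* Since $2^r>N$, it suffices to prove $|E_{i+1}|\le|E_i|/2$ in every round. Suppose that this fails in round $i$.

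Let $e\in E_{i+1}$. The vertices of $e\cap Y$ that are not heads have total value greater than $y(e)/2$. Draw $u_1,\dots,u_k$ independently from them, with probabilities proportional to $y$. For $j\ne j'$, we have $\Pr[u_{j'}\in\Gamma_i(u_j)]<1/k^2$. Hence there is a choice $u_1(e),\dots,u_k(e)$ for which none of these events occurs. These vertices are distinct, have degrees at most $\Delta_i$, and have pairwise codegrees at most $\Delta_i/D$.

Now assign the vertices of $Y$ independently to disjoint sets $X_1,\dots,X_k$, choosing each set with probability $1/(ks)$ and no set with probability $1-1/s$. Let $X=\bigcup_jX_j$, and let $F$ consist of those $e\in E_{i+1}$ with $e\cap X_j=\{u_j(e)\}$ for all $j$. Since $|e\cap Y|\le s$, each $e\in E_{i+1}$ belongs to $F$ with probability at least
$$(ks)^{-k}(1-1/s)^{s-1}\ge(ks)^{-k}/3.$$
Therefore some outcome satisfies
$$|F|\ge\frac{|E_i|}{6(ks)^k}=\beta_k\Delta_i|Y|\ge\beta_k\Delta_i|X|.$$
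Every edge of $H[X,F]$ is one of the chosen $k$-tuples, so (a) and (b) hold with $\Delta=\Delta_i$. Thus $H[X,F]$ is a $(k,\beta_k,D)$-host, a contradiction. □

Define
$$t_0(k,D)=\big\lceil16k^2\big(d\ln(sD+1)+\ln K\big)\big\rceil.$$

**Lemma 2** *Suppose that $t=r$, or that $t=t_0(k,D)\le r$ and $H$ contains no $(k,\beta_k,D)$-host. Then, with probability at least $1/2$, ROUND$(k,D,t)$ outputs a $(b,c)$-cover of cost at most $12t\cdot\mathrm{LP}$.*

*Proof* Only the demands of $E_0$ remain after Step 1. For $e\in E_0$, we have $x^*(e-V_0)\ge b'(e)\ge1$. After splitting its constant terms, $ry(e)$ is a sum of independent $[0,1]$-valued variables with mean $2rx^*(e-V_0)$. By Chernoff's bound,
$$y(e)\ge b'(e)\quad\text{for all }e\in E_0,\tag{3}$$
except with probability at most $N\exp(-r/4)\le N^{-2}$.

We first prove feasibility, assuming (3). If $t=r$, then $y=1/r$ on $Y$ and $R=Y$. Hence $|e\cap R|=ry(e)\ge b'(e)$ for all $e\in E_0$.

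Now let $t=t_0(k,D)$, so that $t\ge4k^2$. An edge $e\in E_0-E_1$ has $|e\cap Y|>s$, and hence $y(e)>r$. By Chernoff's bound, all such edges satisfy $|e\cap R|\ge ty(e)/2\ge b'(e)$, except with probability at most $N^{-2}$.

An edge $e\in E_1$ is settled in some round $i$ by Lemma 1. Suppose that it has a head $u\notin B_i$ for which $(i,u)$ is not unlucky. The trace $T=e\cap\Gamma_i(u)$ has $y(T)\ge y(e)/(2k^2)\ge1/(2k^2)$, so
$$|e\cap R|\ge\frac{ty(T)}2\ge\frac{ty(e)}{4k^2}\ge b'(e).$$
If there is no such head, then Step 5 selects all heads of $e$. Since $y\le1/t$, there are at least $ty(e)/2\ge b'(e)$ of them. Thus $\bar x$ is feasible with probability at least $1-2N^{-2}\geq 3/4$.

We next bound the expected cost, without assuming (3). The cost on $V_0$ is at most $2t\sum_{v\in V_0}w(v)x^*(v)$. Given $y$, the expected cost of $R$ is $t\,w^Ty$. If $t=r$, nothing else is selected.

Let $t=t_0(k,D)$. The degrees of the vertices of $Y$ in $E_i$ sum to at most $s|E_i|$, so $|B_i|\le|Y|/K$. For $u\in Y-B_i$, the codegrees of $u$ with the other vertices of $Y$ sum to at most $(s-1)\Delta_i$, so $|\Gamma_i(u)|\le sD$. Chernoff's bound and a union bound over the traces give
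$$\Pr[(i,u)\text{ is unlucky}\mid y]\le(sD+1)^d\exp\Big(-\frac t{16k^2}\Big)\le\frac1K.$$
Hence the expected number of selected vertices in $Y-R$, given $y$, is at most $2r|Y|/K$. Since $y\ge1/r$ on $Y$, we have $|Y|\max_vw(v)\le Wr\,w^Ty$. These vertices therefore have expected cost at most $2w^Ty$.

Finally, $\mathbb E\,y=2x^*$ outside $V_0$. In both cases $\mathbb E\,w^T\bar x\le(2t+4)\mathrm{LP}\le3t\cdot\mathrm{LP}$. By Markov's inequality, the cost exceeds $12t\cdot\mathrm{LP}$ with probability at most $1/4$. □

Let ROUND\* be the following polynomial time algorithm. It runs ROUND$(k,D,t)$ $N$ times for all integers $2\le k,t\le r$ and all powers of two $D\le2^r$. It returns the cheapest feasible vector among the outputs and $\lceil x^*\rceil$.

**Theorem 1** *With probability at least $1-2^{-N}$, the cost of* ROUND\* *is at most $12r\cdot\mathrm{LP}$. If $k\ge2$, $D$ is a power of two, and $H$ contains no $(k,\beta_k,D)$-host, then the same holds with $t_0(k,D)$ in place of $r$.*

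*Proof* The first claim is Lemma 2 with $t=r$. It implies the second if $t_0(k,D)\ge r$. Otherwise $k\le r$ and $D\le2^r$, so the triple $(k,D,t_0(k,D))$ is tried, and Lemma 2 applies again. □

## 5 Hardness

We now show that a class with a good estimator contains no host with large $D$. We need the following container lemma, which we prove in full to make its dependence on $k$ explicit.

**Lemma 3** *Let $P$ be a hypergraph on $M$ vertices with parts $Y_1,\dots,Y_k$, where $k\ge2$ and each edge has exactly one vertex in each part. Let $0<p\le1/3$. Suppose that all degrees are at most $\Delta'>0$ and all codegrees are at most $\Delta'/D$, where $D\ge9kp^{-3k-1}$. Then there is a family $\mathcal A$ of at most $\exp(4k\sqrt p\,M)$ vertex sets such that*

*(i) each $A\in\mathcal A$ spans at most $2p\Delta'M$ edges;*

*(ii) if $I$ spans no edge, then $|I-A|\le3kpM$ for some $A\in\mathcal A$.*

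*Proof* For a vertex set $A$, let $\mathrm{sp}(A)$ be the number of edges it spans. Let $f_A(v)$ be the number of edges $e\ni v$ with $e-\{v\}\subseteq A$, and put $g_A=f_A/p^{k-1}$.

We claim that for every $A$ there is a set $T$ with
$$|T|\le3pM\qquad\text{and}\qquad\sum_v|g_T(v)-f_A(v)|\le p^{k+1}\Delta'M.\tag{4}$$
Form $T$ by keeping each element of $A$ independently with probability $p$. Then $\mathbb E\,g_T(v)=f_A(v)$. Two edges through $v$ contribute independently unless they share another vertex. There are at most $k\Delta'^2/D$ such ordered pairs, including equal pairs, and the indicators of each pair have covariance at most $p^{k-1}$. Hence
$$\operatorname{Var}g_T(v)\le\frac{k\Delta'^2}{Dp^{k-1}}\le\Big(\frac{p^{k+1}\Delta'}3\Big)^2.$$
By Markov's inequality, each condition in (4) fails with probability at most $1/3$. This proves the claim.

Let $I$ span no edge. Put $A_0=I$ and $\theta_j=p^{k+1-j}$. For $j=1,\dots,k$, choose $T_j$ satisfying (4) for $A_{j-1}$, and define
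$$C_j=\{v\in Y_j\mid g_{T_j}(v)\le\theta_j\Delta'\},\qquad A_j=(A_{j-1}-Y_j)\cup C_j.$$
For $v\in Y_j$, the value $f_A(v)$ does not depend on $A\cap Y_j$. Therefore
$$\mathrm{sp}(A_j)=\sum_{v\in C_j}f_{A_{j-1}}(v)\le(\theta_j+\theta_0)\Delta'M\le2\theta_j\Delta'M.$$
The final bound also holds for $j=0$. Since $A_{j-1}\cap Y_j=I\cap Y_j$, we get
$$\theta_j\Delta'\,|(I\cap Y_j)-C_j|\le\sum_{v\in I\cap Y_j}g_{T_j}(v)\le\mathrm{sp}(A_{j-1})+\theta_0\Delta'M\le3\theta_{j-1}\Delta'M.$$
Thus $A_k=C_1\cup\dots\cup C_k$ satisfies $\mathrm{sp}(A_k)\le2p\Delta'M$ and $|I-A_k|\le3kpM$.

Let $\mathcal A$ consist of all sets $A_k$ obtained in this way. Each is determined by $T_1,\dots,T_k$. For $0<z\le1$, the number of sets of cardinality at most $zM$ is at most $\exp(zM(1+\ln(1/z)))\le\exp(2\sqrt z\,M)$. Taking $z=3p$ gives the bound on $|\mathcal A|$. □

We next describe the encoding. Let $h\ge2$ and $k=2h$, let $U$ be a set of $n\ge 1$ elements, and let $(X,F)$ be a $(k,\beta,D)$-host with parameter $\Delta$. Put
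$$\rho=\frac1{(k+1)n},\qquad Z=\frac{\rho|F|}\Delta,\qquad Q=\frac{((k+1)(n+1))^k}\beta.$$
Color the vertices $x\in X$ independently. The color $\varphi(x)$ equals each $u\in U$ with probability $\rho\deg(x)/\Delta$, and otherwise equals a blank symbol $\bot$. Note that
$$\Pr[\varphi(x)=\bot]\ge1-n\rho=kn\rho\ge kn\cdot\rho\deg(x)/\Delta.\tag{5}$$
For a hypergraph $G$ on $U$, let $F_G$ consist of those $f\in F$ whose set of colors $\varphi(f)$ contains an edge of $G$.

**Lemma 4** *Suppose that $D\ge Q^{14k}$, that $G$ has at least one edge, and that its edges have size at most $h$. Then, with probability at least $9/10$,*
$$hZ\,\tau(G)\le\tau\big((X,F_G)\big)\le3hZ\,\tau(G).$$

*Proof* Write $\tau=\tau(G)\ge1$ and $p=Q^{-4}$. With $q=(k+1)(n+1)\ge10$, we have $\rho\ge1/q$ and $\beta Q=q^k\ge q^4$. It follows that
$$\frac{2p(n+1)^{k+1}}\beta\le\frac1{3(h+1)},\qquad4k\sqrt p\,(n+1)\le\frac{\rho^2\beta^2}9,\qquad3kp(n+1)\le\frac{\rho\beta}3.\tag{6}$$
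By (c), $Z\ge\rho\beta|X|$. Put $\zeta=\exp(-\rho^2\beta^2|X|/9)$. By (2) and $\rho\beta\geq 1/Q$, we have $\zeta\le1/20$. By Hoeffding's bound, a sum of $|X|$ independent indicators deviates from its mean by $Z/3$ or more in a given direction with probability at most $\zeta^2$.

*Upper bound.* If $C$ is a minimum cover of $G$, then $\varphi^{-1}(C)$ covers $F_G$. Its expected cardinality is $\tau\rho\sum_x\deg(x)/\Delta=2hZ\tau$. Hence the upper bound fails with probability at most $\zeta^2$.

*Lower bound.* Define a hypergraph $P$ on $X\times(U\cup\{\bot\})$ as follows. For each $f=\{x_1,\dots,x_k\}\in F$ and each sequence of colors $u_1,\dots,u_k$ that includes all vertices of some edge of $G$, there is an edge $\{(x_1,u_1),\dots,(x_k,u_k)\}$. We say that it *lies over* $f$. Since
$$D\ge Q^{14k}\ge9kQ^{12k+4}=9kp^{-3k-1},$$
Lemma 3 applies with $M=(n+1)|X|$ and $\Delta'=(n+1)^k\Delta$. The resulting family $\mathcal A$ does not depend on $\varphi$, and $|\mathcal A|\le1/\zeta$ by (6).

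Fix $A\in\mathcal A$, and give each $x\in X$ the list $L(x)=\{u\mid(x,u)\in A\}$. Put $\mu(x)=|U-L(x)|$ if $\bot\in L(x)$, and $\mu(x)=kn$ otherwise. Call $f\in F$ *spoiled* if $A$ spans an edge lying over $f$. By (i), (c) and (6), at most $|F|/(3(h+1))$ edges are spoiled. We claim that every other $f$ satisfies
$$\sum_{x\in f}\mu(x)\ge(h+1)\tau.\tag{7}$$

If one of the $k$ lists of $f$ omits $\bot$, then (7) follows from $kn\ge(h+1)\tau$. Otherwise, let $C$ be the set of elements of $U$ that occur in fewer than $h$ of these lists. Suppose that an edge of $G$ avoids $C$. Its at most $h$ vertices can be assigned greedily to distinct lists containing them. Assigning $\bot$ to the remaining lists shows that $f$ is spoiled, a contradiction. Thus $C$ covers $G$. Each element of $C$ is missing from at least $h+1$ lists, which proves (7).

Let $\xi_A$ be the number of $x\in X$ with $(x,\varphi(x))\notin A$. By (5) and (7),
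$$\mathbb E\,\xi_A\ge\frac\rho\Delta\sum_{f\in F}\sum_{x\in f}\mu(x)\ge Z(h+1)\tau\Big(1-\frac1{3(h+1)}\Big)\ge hZ\tau+\frac{2Z}3.$$
Except with probability at most $|\mathcal A|\zeta^2\le\zeta$, we therefore have $\xi_A\ge hZ\tau+Z/3$ for all $A\in\mathcal A$.

Assume this event, and let $S$ be any cover of $(X,F_G)$. The set $I=\{(x,\varphi(x))\mid x\in X-S\}$ spans no edge of $P$. By (ii) and (6), some $A\in\mathcal A$ has $|I-A|\le Z/3$. Every vertex counted by $\xi_A$ belongs to $S$ or gives an element of $I-A$. Hence $|S|\ge\xi_A-Z/3\ge hZ\tau$. The total failure probability is at most $\zeta^2+\zeta\le1/10$. □

The instances that we encode come from label cover. The PCP theorem and parallel repetition [2,18], applied to the regular formulas of [13], give the following. For $0<\eta<1/2$, a 3-CNF formula with at most $m$ clauses can be transformed in time $m^{O(\log(1/\eta))}$ into a biregular bipartite graph with sides $V_1,V_2$, label sets $\Sigma_1,\Sigma_2$ of size $\eta^{-O(1)}$, and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$ fraction of them.

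The next lemma is a standard variant of the reduction of Lund and Yannakakis [15].

**Lemma 5** *There is an absolute integer constant $a\geq 1$ with the following property. Let $\gamma,m\ge2$ be integers, $h=\gamma^a$ and $n=m^{a\lceil\log\gamma\rceil}$. A 3-CNF formula with at most $m$ clauses can be transformed in time $n^{O(h)}$ into an integer $\ell$ and a hypergraph $G$ on $n$ vertices, with at least one edge and with edges of size at most $h$, such that $\tau(G)\le\ell$ if the formula is satisfiable and $\tau(G)>\gamma\ell$ otherwise.*

*Proof* Take $\eta=1/(2\gamma^2)$. Replace each vertex of $V_1$ by $|V_2|$ copies and each vertex of $V_2$ by $|V_1|$ copies, joining all copies of adjacent vertices. The graph becomes regular. The optimal fraction of satisfied edges is unchanged, as one sees by choosing a random copy of each vertex. Let $\ell$ be the new number of vertices.

The vertices of $G$ are the pairs of a vertex and one of its possible labels. For each edge $uv$ and each $T\subseteq\Sigma_2$, the hypergraph $G$ has the edge
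$$\{(u,i)\mid\pi_{uv}(i)\in T\}\cup\{(v,j)\mid j\notin T\}.$$
For large $a$, the size and time bounds hold after padding with isolated vertices. A labeling that satisfies all edges gives a cover of cardinality $\ell$.

Conversely, consider a cover of cardinality at most $\gamma\ell$, and let $L_u$ be the set of labels that it selects for $u$. Taking $T=L_v$ shows that $\pi_{uv}(L_u)\cap L_v\ne\emptyset$ for every edge $uv$. Choose each label uniformly from its list. Then $uv$ is satisfied with probability at least $1/(|L_u||L_v|)\ge4/(|L_u|+|L_v|)^2$. By regularity, the average of $|L_u|+|L_v|$ over the edges is at most $2\gamma$. By convexity, the expected fraction of satisfied edges is at least $1/\gamma^2>\eta$. Hence the formula is satisfiable. □

We can now prove the main result. Its first form applies to every class, hereditary or not.

**Theorem 2** *Assume Hypothesis 1. There is an absolute constant $\kappa$ such that the following holds for every class $\mathcal C$ with an $\alpha$-estimator. On every instance $(H,b,c,w)$ where $H\in\mathcal C$ has size $N$ and VC-dimension at most $d$, algorithm* ROUND\* *finds, with probability at least $1-2^{-N}$, a $(b,c)$-cover of cost*
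$$O\big(\alpha(N)^\kappa\,d\,\log(W\log N)\big)\cdot\mathrm{LP}.$$
*The implied constant depends only on the size bound of the estimator and the constants in Hypothesis 1.*

*Proof* By the first part of Theorem 1, we may assume that $N$ is large. Let $\gamma=3\alpha(N)$ and $m=\lceil(\log N)^{2/\delta}\rceil$, and take $h$ and $n$ from Lemma 5. Put $k=2h$ and $\beta=\beta_k$, define $Q$ as above, and let $D$ be the least power of two with $D\ge Q^{14k}$.

Suppose that $H$ contains a $(k,\beta,D)$-host $H[X,F]$. By (2), $N\ge\beta D\ge(n+1)^k$, so the transformation of Lemma 5 takes time $N^{O(1)}$. Consider the following test on a formula with at most $m$ clauses. Compute $G$ and $\ell$, draw $\varphi$, and run the estimator on $(H,X,F_G)$. Accept if its output $z$ is at most $\gamma hZ\ell$.

Whenever the conclusion of Lemma 4 holds, a satisfiable formula gives
$$z\le\alpha(N)\cdot3hZ\ell=\gamma hZ\ell,$$
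and an unsatisfiable formula gives $z\ge hZ\tau(G)>\gamma hZ\ell$. So the test is correct with probability at least $9/10$.

There are $2^{O(m\log m)}$ formulas, and the distribution of $\varphi$ does not depend on the formula. As in [1], some fixed $O(m\log m)$ colorings therefore give a correct majority vote on all formulas. Wire these colorings, $H$, $X$, $F$ and $Z$ into a circuit. It decides satisfiability and has size $N^{O(1)}$. For large $N$ this is less than $N^{\log N}\le2^{m^\delta}$, contrary to Hypothesis 1.

Thus there is no such host, and Theorem 1 gives the factor $12t_0(k,D)$. Put $\Lambda=\log(W\log N)$. Then $\log s$, $\log K$ and $\log m$ are $O(\Lambda)$. Consequently,
$$\log n=O(\Lambda\log k),\qquad\log Q=O(\Lambda k\log k),\qquad\log D=O(\Lambda k^2\log k).$$
Hence $t_0(k,D)=O(k^5d\Lambda)$. Since $k=2(3\alpha(N))^a$, the theorem holds with $\kappa=5a$. □

For hereditary classes, no condition on the VC-dimension is needed.

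**Theorem 3** *Assume Hypothesis 1, and let $\mathcal C$ be a hereditary class with an $\alpha$-estimator. Then relaxation (1) has integrality gap*
$$O\big(\alpha(N)^\kappa\log(W\log N)\big)$$
*on $\mathcal C$, for all demands and capacities, and* ROUND\* *achieves this factor with probability at least $1-2^{-N}$. The implied constant may also depend on $\mathcal C$. If $\alpha$ is constant, then $\mathcal C$ has bounded VC-dimension.*

*Proof* If the VC-dimension is bounded on $\mathcal C$, apply Theorem 2. Otherwise, by heredity, $\mathcal C$ contains every hypergraph without repeated edges. Choose $\gamma,m,h,n,k$ as in the preceding proof.

Suppose that $N\ge(n+1)^k$. After removing repeated edges, the hypergraphs $G$ of Lemma 5 belong to $\mathcal C$ and have size at most $N$. The estimator distinguishes $\tau(G)\le\ell$ from $\tau(G)>\gamma\ell$. This gives a circuit of size $N^{O(1)}$ for satisfiability, which is impossible for large $N$.

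Hence $\log N<k\log(n+1)=O(k^2\log\log N)$ for all large $N$. In particular, $\alpha$ is unbounded, and the factor $12r$ of Theorem 1 is $O(\alpha(N)^\kappa\log\log N)$. □

Neither the factor $\log\log N$ nor the dependence on $d$ can be removed from Theorem 2.

**Proposition 1** *There is a class of bounded VC-dimension with a $1$-estimator and integrality gap $\Omega(\log\log N)$. There is also a class with a $1$-estimator and integrality gap $\Omega(\log N)$. Both gaps occur for $b=c=w=1$.*

*Proof* For each $j\ge2$, Pach and Tardos [16, proof of Theorem 1 in the arXiv version] give a $j$-uniform hypergraph of VC-dimension at most 2 on $\nu=2^{O(j)}$ vertices with $\tau\ge\nu/2$. Its gap is at least $j/2$. Take the disjoint union of $2^\nu$ copies. It has the same gap, bounded VC-dimension, and $\log\log N=O(j)$. Each of its subhypergraphs can be solved in time $N^{O(1)}$ by enumeration within the copies.

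For the second claim, take all $j$-element subsets of a set of $2j$ vertices. The gap is $(j+1)/2=\Omega(\log N)$, and enumerating all vertex sets takes time $N^{O(1)}$. □

## 6 Some related problems

### 6.1 Small $\varepsilon$-nets

An *$\varepsilon$-net* of $H$ is a vertex set meeting every edge $e$ with $|e|\ge\varepsilon|V|$. Brönnimann and Goodrich [7] derive approximation algorithms from constructions of small nets. Theorem 3 gives an implication in the other direction.

**Corollary 1** *Assume Hypothesis 1. If $\tau$ can be approximated within a constant factor in polynomial time on a hereditary class $\mathcal C$, then every $H\in\mathcal C$ has $\varepsilon$-nets of size $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ for $0<\varepsilon\le1/4$.*

*Proof* By Theorem 3, the VC-dimension is bounded on $\mathcal C$. The sampling theorem of Vapnik and Chervonenkis [21] then gives a nonempty set $X\subseteq V$ of cardinality $\varepsilon^{-O(1)}$ such that $|e\cap X|\ge\varepsilon|X|/2$ whenever $|e|\ge\varepsilon|V|$. Let $F$ contain one such edge for each trace that these edges leave on $X$. Then $H[X,F]\in\mathcal C$ has size $\varepsilon^{-O(1)}$. The constant vector $\min\{1,2/(\varepsilon|X|)\}$ is a fractional cover of it with value at most $2/\varepsilon$. Theorem 3 gives a cover of the required cardinality, and this cover is an $\varepsilon$-net of $H$. □

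Under Hypothesis 1, any larger lower bound for nets in a hereditary class, such as the one in [4], therefore excludes constant factor approximation without a separate reduction.

### 6.2 Edge domination in hypergraphs

In the HEDS problem of [6], hyperedges have nonnegative costs, and we seek a cheapest set of hyperedges such that every hyperedge meets a chosen one. For hyperedges of size at most $k$, the algorithm of [6] has factor $k\sum_{i=1}^k1/i$. It loses $k$ in choosing a vertex of each hyperedge, and about $\ln k$ in covering the chosen vertices. We show that the product of these losses is necessary. This subsection does not use Hypothesis 1.

We need the following form of the theorem of Dinur, Guruswami, Khot and Regev. It is their long code construction with all subsets complemented.

**Theorem 4** [10] *Fix $k\ge3$, a rational $p$ with $1/(k-1)<p<1$, and $\eta>0$. A 3-CNF formula can be transformed in polynomial time into a vertex weighted hypergraph $G$ with edges of size between $2$ and $k$, as follows. Its vertices are the pairs $(u,z)$, where $u$ is in an index set, $z\in\{0,1\}^{R_u}$ and $R_u=O(1)$. The weight of $(u,z)$ is $\omega(u)p^{|z|}(1-p)^{R_u-|z|}$, where $\sum_u\omega(u)=1$. If the formula is satisfiable, there are coordinates $i_u$ such that $\{(u,z)\mid z_{i_u}=1\}$ is a cover. Otherwise, every set spanning no edge has weight at most $\eta$.*

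The reduction places copies of a set cover gap instance over the vertices of $G$. This follows the use of triangles in [6, Theorem 7] and of gap instances in [14].

**Theorem 5** *For every $\varepsilon>0$ and all sufficiently large $k$, it is NP-hard to approximate the weighted HEDS problem with hyperedges of size at most $k$ within $(1-\varepsilon)k\ln k$.*

*Proof* Assume $\varepsilon<1$. Put $q=\lceil\ln^2k\rceil$, $J=\{1,\dots,q^2\}$ and $g=\lfloor(1-\varepsilon/2)q\ln k\rfloor$. For large $k$, a uniformly random $q$-element subset of $J$ misses a given $g$-element set with probability at least
$$\Big(1-\frac g{q^2-q}\Big)^q\ge k^{-1+\varepsilon/4}.$$
Since $2^{q^2}\exp(-(k-1)k^{-1+\varepsilon/4})<1$, there are $q$-element sets $S_1,\dots,S_{k-1}\subseteq J$ such that every set meeting all of them has more than $g$ elements.

Let $\sigma=1/(q(k-2))$ and $p=1-(1-\sigma)^q$. As $(1-\sigma)^{-q}>1+q\sigma$, we have $p>1/(k-1)$. Take $G$ from Theorem 4 with $\eta=1/k^2$.

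A *copy* is a pair $C=(u,(z^j)_{j\in J})$ with all $z^j\in\{0,1\}^{R_u}$. Its weight is $\omega(u)$ times the probability of $(z^j)_{j\in J}$ when all bits are independently 1 with probability $\sigma$. For $1\le t<k$, define
$$\psi_t(C)=\Big(u,\bigvee_{j\in S_t}z^j\Big).$$
Each $\psi_t$ maps the weight distribution on copies to that on the vertices of $G$.

The HEDS instance has the vertices $(C,t)$ and two further vertices $o,o'$. Its hyperedges are:

- $\{o,o'\}$, of cost 0;
- for each copy $C$ and each $j\in\bigcup_tS_t$, a *supply* hyperedge $\{o\}\cup\{(C,t)\mid j\in S_t\}$, whose cost is the weight of $C$;
- for each $t$, each edge $\{v_1,\dots,v_l\}$ of $G$ and all $C_i\in\psi_t^{-1}(v_i)$, a *demand* hyperedge $\{(C_1,t),\dots,(C_l,t)\}$, of cost $g$.

All hyperedges have size at most $k$, and the instance has polynomial size for fixed $k$.

Suppose that the formula is satisfiable. Choose $\{o,o'\}$, which meets all supply hyperedges. In each copy, choose the supply hyperedges with $z^j_{i_u}=1$. Then $(C,t)$ lies in a chosen hyperedge whenever $\psi_t(C)$ lies in the cover of Theorem 4. Hence all demand hyperedges are met. The cost is at most $q^2\sigma=q/(k-2)$.

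Suppose that the formula is unsatisfiable. A solution using a demand hyperedge costs at least $g$, so consider one that uses none. Let $B_t$ be the set of copies $C$ for which $(C,t)$ lies in no chosen hyperedge. Then $\psi_t(B_t)$ spans no edge of $G$, so $B_t$ has weight at most $\eta$. The copies outside $\bigcup_tB_t$ have total weight at least $1-1/k$. In each of them, the indices of the chosen supply hyperedges meet every $S_t$, so more than $g$ are chosen. The cost is thus at least $(1-1/k)g$.

The ratio of the two bounds is $(1-1/k)g(k-2)/q$, which exceeds $(1-\varepsilon)k\ln k$ for large $k$. □

## 7 Conclusion

Under Hypothesis 1, the natural relaxation determines the approximability of the cardinality case on every hereditary class, up to a polynomial and a factor $\log\log N$. Demands and capacities add no difficulty beyond this loss, and one rounding algorithm serves all classes.

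Three questions remain open. First, can the dependence on $W$ be removed? It enters through the vertices of large degree, which Algorithm 1 selects in order to obtain condition (c). Second, is the factor $\log\log N$ needed for hereditary classes? The classes in Proposition 1 are not hereditary. Third, can one take $\kappa=1$?
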